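# Nearly Consistent Multi-Step Forecasts Come from a One-Step Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The errors of a one-step model compound when it is rolled out. Forecasts fitted separately for each pair of times avoid this, but they need not describe any Markov process. This paper shows that approximate self-consistency is enough to reconcile the two approaches. If forecasts on a finite state space nearly satisfy the Chapman–Kolmogorov equations, then a single Markov chain on the same states nearly reproduces all of them, with error independent of the horizon. The chain can be computed in polynomial time, and no mixing assumption is needed. When the nonzero state probabilities are bounded below, inconsistency $\varepsilon$ yields error $\tilde O(\sqrt\varepsilon)$, and the exponent is optimal. These results give an agnostic learner whose predictions are accurate at every lag, using a number of trajectories logarithmic in the horizon.

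## 1 Introduction

There are two standard ways to predict a process far ahead. One is to learn a one-step model and iterate it. This gives a simulator that supports sampling, conditioning and dynamic programming, but small errors can grow with the length of the rollout. The other is to learn a separate predictor for each lag (Marcellino et al., 2006; Asadi et al., 2019). Errors then have no opportunity to compound, but the predictors may contradict one another.

The Chapman–Kolmogorov equations connect the two. They say that predicting from time $r$ to time $s$, and then from $s$ to $t$, agrees with predicting directly from $r$ to $t$. Versions of this condition are used to validate learned Markov models (Prinz et al., 2011) and to train multi-step generators (Frans et al., 2025). Forecasts that satisfy it exactly come from a Markov chain. Learned forecasts satisfy it only up to some error $\varepsilon$, and the usual argument then gives error $n\varepsilon$ over $n$ steps. Is there always a chain whose error does not grow with $n$, and can it be found efficiently?

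The same difficulty arises in *prediction-centric learning*, where a model is judged by its low-order marginals (Bresler and Karzand, 2020). The closest earlier result is due to Boix-Adserà, Bresler and Koehler (2021). They showed that maximum likelihood fails under slight misspecification, and gave an efficient constant-factor agnostic learner for tree Ising models with no external field. Their algorithm also learns the tree. However, it relies on each edge being described by a single correlation, so that logarithms turn composition into addition. General transition matrices need not commute or be invertible, and they can forget one feature immediately while preserving another almost forever.

Related stability theorems do not cover this setting. Kazhdan (1982) corrects approximate unitary representations of amenable groups. The sewing lemma of Feyel et al. (2008) requires errors that vanish superlinearly on short intervals. Kitaev (2024) studies a single nearly idempotent channel. To our knowledge, no horizon-independent bound was known for general forecasts on a finite state space.

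This paper answers both questions affirmatively. Section 2 shows that short-lag statistics are insufficient and that error of order $\sqrt\varepsilon$ is unavoidable. It then identifies a kind of error that does not compound. Section 3 constructs a chain that makes only errors of this kind. The construction attains $\tilde O(\sqrt\varepsilon)$ when no state is rare (Theorem 8), and a power of $\varepsilon$ with no assumption on the marginals (Theorem 10). Section 4 derives the learning guarantee.

### 1.1 Notation and background

Times are $0,\dots,n$ and states lie in $[q]$. Markov chains may be time-inhomogeneous. We write $\|\cdot\|$ for the entrywise $\ell_1$ norm, and $C$ for absolute constants.

A *coupling* $A$ is the law of a pair $(X,Y)\in[q]^2$. Its left and right marginals are $A^-$ and $A^+$. We write
$$Af(x)=\mathbf E[f(Y)\mid X=x],\qquad A^*g(y)=\mathbf E[g(X)\mid Y=y],\qquad A[g,f]=\mathbf E[g(X)f(Y)].$$
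Couplings $A,B$ are *composable* if $A^+=B^-$. In that case
$$(A\circ B)(x,y)=\sum_{z:\,A^+(z)>0}\frac{A(x,z)B(z,y)}{A^+(z)}.$$
A sequence of composable couplings defines a Markov chain.

A *forecast table* $J$ consists of distributions $\mu_t$ and, for all $s\le t$, couplings $J_{st}$ of $\mu_s$ and $\mu_t$, with $J_{tt}$ diagonal. Its *defect* is
$$\operatorname{def}(J)=\max_{r\le s\le t}\|J_{rt}-J_{rs}\circ J_{st}\|.$$
For a Markov chain $M$ on $[q]$ with two-time laws $M_{st}$, let
$$\operatorname{err}(M,J)=\max_{s\le t}\|M_{st}-J_{st}\|,\qquad \operatorname{dist}(J)=\min_M\operatorname{err}(M,J).$$

A distribution is *$\kappa$-balanced* if each of its probabilities is either zero or at least $\kappa$. Its support then has at most $1/\kappa$ elements. A coupling or table is $\kappa$-balanced if its marginals are. This places no lower bound on transition probabilities. The support of $\mu_t$ is denoted $S_t$.

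## 2 Bounding rollout error

Our goal is to bound $\operatorname{dist}(J)$ in terms of $\operatorname{def}(J)$. Proofs not given in the text are in the appendix.

### 2.1 Short-lag fitting

The standard bounds pay for every composition.

**Lemma 1.**

(a) *The path laws of the chains defined by $A_1,\dots,A_k$ and by $B_1,\dots,B_k$ differ by at most $\|A_1-B_1\|+2\sum_{i\ge2}\|A_i-B_i\|$.*

(b) *For $t_0\le\dots\le t_k$, the coupling $J_{t_0t_1}\circ\dots\circ J_{t_{k-1}t_k}$ is within $(k-1)\operatorname{def}(J)$ of $J_{t_0t_k}$.*

By (a), changing every coupling of a table by at most $\alpha$ changes its defect by at most $4\alpha$. Together with (b), this gives
$$\tfrac14\operatorname{def}(J)\le\operatorname{dist}(J)\le(n-1)\operatorname{def}(J).$$
The upper bound comes from copying the one-step forecasts, as maximum likelihood would. Using a few more lags does not help.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and a lag $\ell$. Any rule that reads only the forecasts with $t-s\le\ell$ has error at least $(1-\varepsilon)/2-o(1)$, as $n\to\infty$, on some table with $\operatorname{dist}(J)\le\varepsilon$.*

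*Proof.* Use unbiased bits. A coupling is then determined by its correlation, and the distance between two couplings is the difference of their correlations. Choose $\lambda>0$ with $\lambda^\ell=1-\varepsilon$. The table with correlations $\lambda^{t-s}$ is exactly Markov. The table with correlations $\lambda^{\min(t-s,\ell)}$ is within $\varepsilon$ of the chain that never moves. The two agree up to lag $\ell$ and differ by $1-\varepsilon-\lambda^n$ at lag $n$. ∎

A transition of tiny probability may therefore be either an artifact or a real slow drift. Only long-range forecasts can tell which.

### 2.2 The price of exact consistency

One might hope that the distance is at most a constant multiple of the defect. This fails with three states.

**Proposition 3.** *For all large $n$ there is a table on three states, with uniform marginals, such that $\operatorname{def}(J)\le 2/n^2$ and $\operatorname{dist}(J)\ge 1/(Cn)$.*

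The table describes a walk on a triangle in which one transition has slightly negative probability. At every lag above one, paths through the third state hide the negativity. Its cumulative effect is a rotation that no Markov chain can match.

### 2.3 Errors that do not compound

For a function $g$ and a distribution $m$, define the *spread*
$$\Psi_m(g)=\sum_{x,x'}m(x)m(x')\,|g(x)-g(x')|.$$
It is at most $1/2$ when $g$ takes values in $[0,1]$. The spread lost on passing through a coupling, in each direction, is
$$L_A(g)=\Psi_{A^-}(g)-\Psi_{A^+}(A^*g),\qquad R_A(f)=\Psi_{A^+}(f)-\Psi_{A^-}(Af).$$
The next lemma is a weighted form of the potential argument of Braverman et al. (2014).

**Lemma 4.** *For every coupling $A$ and function $g$,*
$$L_A(g)\ge\sum_{x,x',y}A(x,y)A(x',y)\,|g(x)-g(x')|.\tag{1}$$
*Suppose also that $A$ is $\kappa$-balanced. If $x$ and $x'$ are connected in the bipartite graph of entries $A(\cdot,\cdot)\ge\tau$, then*
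$$|g(x)-g(x')|\le L_A(g)/(\kappa\tau).\tag{2}$$
*The mirror statements hold for $R_A$.*

Only a bounded amount of spread can be lost along a chain, however long it is. Errors charged to this loss therefore have a bounded sum. Write $A\rightsquigarrow_\gamma B$ if $A$ and $B$ have the same marginals and
$$|A[g,f]-B[g,f]|\le\gamma\,\big(L_A(g)+R_B(f)\big)\quad\text{for all } g,f:[q]\to[0,1].$$
This is an $\ell_1$ analogue of singular value approximation (Ahmadinejad et al., 2023).

**Lemma 5.** *If $A_1,\dots,A_k$ are composable and $A_i\rightsquigarrow_\gamma B_i$ for every $i$, then*
$$\|A_1\circ\dots\circ A_k-B_1\circ\dots\circ B_k\|\le2\gamma\,|\operatorname{supp}A_1^-|.$$

The bound does not involve $k$. The given forecasts need not satisfy $J_{rt}\rightsquigarrow_\gamma J_{rs}\circ J_{st}$ for a small $\gamma$, so they must first be corrected.

## 3 Top-down bridging

The algorithm fixes the law of the two endpoints and then fills in intermediate times, as in Lévy's construction of Brownian motion. Decisions made at long lags constrain those made at short lags. A slow transition is inserted when the endpoints require it and suppressed when they do not.

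Until Section 3.1, let $J$ be $\kappa$-balanced with $\operatorname{def}(J)\le\varepsilon$, where $0<\varepsilon\le1/4$. Set
$$\theta=\sqrt\varepsilon,\quad \Lambda=\log_2\frac1\varepsilon,\quad \zeta=\frac{80\varepsilon}{\kappa^6},\quad D=\frac{3\Lambda}{\kappa},\quad E=36\zeta D,\quad \gamma=\frac{24E}{\theta\kappa^4}.$$
Lemmas 6 and 7 assume
$$\theta\Lambda\le10^{-5}\kappa^8.\tag{3}$$
This implies $\theta\le\kappa^2$, $\varepsilon\le E\le\theta\kappa/2$, and $\zeta\le10^{-8}\kappa^{10}$.

Repeated bisection would use $\log n$ levels. To avoid this dependence, we split some intervals into many pieces at once. Call times $t_0<\dots<t_k$ *rigid* if there are a distribution $\pi$ on some $[r]$ and surjective labelings $u_i:S_{t_i}\to[r]$ such that, for all $i<j$,
$$\|J_{t_it_j}-Q_{ij}\|\le18\zeta,\qquad Q_{ij}(x,y)=\sum_c\pi(c)\,\mu_{t_i}(x\mid c)\,\mu_{t_j}(y\mid c).$$
Here $\mu_{t_i}(\cdot\mid c)$ denotes conditioning on $u_i=c$. Between rigid times, the forecasts preserve a label and forget everything else.

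**Lemma 6.** *One can compute a tree of intervals of depth at most $D$, with root $[0,n]$ and leaves $[t-1,t]$, with the following property. The children of each internal node are consecutive intervals $[t_0,t_1],\dots,[t_{k-1},t_k]$ that partition it, and either $k=2$ or $t_0,\dots,t_k$ are rigid.*

This is an approximate counterpart of the factorization forests of Simon (1990). The next lemma passes a coupling from a node to its children.

**Lemma 7.** *Let $t_0<\dots<t_k$, $k\ge2$, where either $k=2$ or the times are rigid. Let $T$ be a coupling on $S_{t_0}\times S_{t_k}$ with $\|T-J_{t_0t_k}\|\le e\le E-36\zeta$. One can compute composable couplings $T_i$ on $S_{t_{i-1}}\times S_{t_i}$ such that*

(i) $T\rightsquigarrow_\gamma T_1\circ\dots\circ T_k$, *and*

(ii) $\|T_{i+1}\circ\dots\circ T_j-J_{t_it_j}\|\le e+36\zeta$ *for all $i<j$ with $(i,j)\ne(0,k)$.*

> **Algorithm 1: Top-Down Bridging**
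>
> 1. If (3) fails, return independent states with laws $\mu_t$.
> 2. Build the interval tree of Lemma 6.
> 3. Assign $J_{0n}$ to the root.
> 4. From the root down, use Lemma 7 to assign couplings to each node's children.
> 5. Return the chain defined by the couplings at the leaves.

**Theorem 8.** *If $J$ is $\kappa$-balanced and $\operatorname{def}(J)\le\varepsilon$ with $0<\varepsilon\le1/4$, then Algorithm 1 returns a chain $M$, supported on the sets $S_t$, with*
$$\operatorname{err}(M,J)\le C\kappa^{-13}\sqrt\varepsilon\,\log^2(1/\varepsilon).$$
*It uses $\operatorname{poly}(n,q)$ arithmetic operations.*

By Proposition 3, the dependence on $\varepsilon$ is optimal up to the logarithmic factor. For doubly stochastic forecasts $\kappa=1/q$, so the bound is also polynomial in the number of states.

### 3.1 Rare states

Rare states cannot simply be deleted. Removing those of probability below $\kappa$ can create a defect of order $\kappa$, which is too large for Theorem 8. Instead, we apply the theorem only at times when a wide gap separates the rare states from the others. The remaining times are handled recursively at a finer scale, and the following lemma joins the pieces.

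**Lemma 9.** *Let $T$ be a $\kappa$-balanced coupling and let $0<\rho\le\kappa^2/10$. Let $M$ be any chain on times $a,\dots,b$, $a<b$, with $\|M_{ab}-T\|\le\rho^{q+1}$. One can compute a chain $M'$ whose path law is within $4\rho$ of that of $M$, and which satisfies*
$$T\rightsquigarrow_{40\rho/\kappa^3}M'_{ab}.$$

Nothing is assumed about $M$ at intermediate times. This gives the general result.

**Theorem 10.** *Let $J$ be any forecast table on $q$ states with $\operatorname{def}(J)\le\varepsilon$, where $0<\varepsilon<1$. Using $\operatorname{poly}(n,q)$ arithmetic operations, one can compute a Markov chain $M$ on the same states with*
$$\operatorname{err}(M,J)\le Cq\,\varepsilon^{c_q},\qquad c_q=(15q+64)^{-q}.$$

## 4 Learning under misspecification

Let $P$ be any distribution on trajectories in $[q]^{n+1}$. Its two-time marginals form a table, also denoted $P$. Let $\mathrm{OPT}=\operatorname{dist}(P)$ be the error of the best Markov chain. Note that $\mathrm{OPT}$ can be small even when $P$ is far from every chain in total variation, as happens for a Markov chain observed through a little independent noise.

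**Theorem 11.** *Let $0<\alpha\le1/4$, and draw*
$$m\ge 2\alpha^{-2}\Big(q^2+\ln\frac{(n+1)^2}{\delta}\Big)$$
*independent trajectories from $P$. Using $\operatorname{poly}(n,q,m)$ operations, one can compute a chain $M$ on $[q]$ such that, with probability at least $1-\delta$,*
$$\operatorname{err}(M,P)\le Cq\,(\mathrm{OPT}+\alpha)^{c_q}.$$
*If $P$ is $\kappa$-balanced and $\alpha\le\kappa/4$, one can instead guarantee*
$$\operatorname{err}(M,P)\le C\kappa^{-13}\sqrt{\mathrm{OPT}+\alpha}\;\log^2(1/\alpha).$$

*Proof.* Apply Hoeffding's inequality to every subset of $[q]^2$ and every pair of times. With probability at least $1-\delta$, each coupling in the empirical table $J$ is within $\alpha$ of the true one. Then $\operatorname{def}(J)\le4(\mathrm{OPT}+\alpha)$. Apply Theorem 10 with $\varepsilon=\max\{\operatorname{def}(J),\alpha\}$. In the balanced case $J$ is $\kappa/2$-balanced, so Theorem 8 applies. Both claims are trivial if $\varepsilon>1/4$. ∎

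The horizon affects the sample size logarithmically and does not amplify the misspecification. By contrast, Proposition 2 shows that one-step fitting has constant error for arbitrarily small $\mathrm{OPT}$, even with exact marginals.

The results also justify checking the Chapman–Kolmogorov equations on all triples of times. The same samples estimate $\operatorname{def}(P)$ within $4\alpha$, and
$$\tfrac14\operatorname{def}(P)\le\mathrm{OPT}\le Cq\operatorname{def}(P)^{c_q}.$$

## 5 Conclusions and future work

On a finite state space, nearly consistent forecasts can be converted efficiently into a one-step model whose error is independent of the horizon. For balanced marginals, the optimal relation between defect and error is a square root, up to logarithmic factors.

Several questions remain. The exponent in Theorem 10 decays rapidly with $q$, and we do not know whether it must depend on $q$ at all. Proposition 3 bounds the error in terms of the defect, so it does not rule out an efficient learner with error $O(\mathrm{OPT})$. Finally, the chain constructed here may vary with time even when the forecasts depend only on the lag. It would be useful to know whether a homogeneous chain suffices in that case.

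## References

Ahmadinejad, A., Peebles, J., Pyne, E., Sidford, A., and Vadhan, S. (2023). Singular value approximation and sparsifying random walks on directed graphs. *FOCS*.

Asadi, K., Misra, D., Kim, S., and Littman, M. (2019). Combating the compounding-error problem with a multi-step model. arXiv:1905.13320.

Boix-Adserà, E., Bresler, G., and Koehler, F. (2021). Chow-Liu++: Optimal prediction-centric learning of tree Ising models. *FOCS*. arXiv:2106.03969.

Braverman, M., Rao, A., Raz, R., and Yehudayoff, A. (2014). Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*, 43.

Bresler, G., and Karzand, M. (2020). Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics*, 48.

Feyel, D., de La Pradelle, A., and Mokobodzki, G. (2008). A non-commutative sewing lemma. *Electronic Communications in Probability*, 13.

Frans, K., Hafner, D., Levine, S., and Abbeel, P. (2025). One step diffusion via shortcut models. *ICLR*.

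Kazhdan, D. (1982). On ε-representations. *Israel Journal of Mathematics*, 43.

Kitaev, A. (2024). Almost-idempotent quantum channels and approximate C\*-algebras. arXiv:2405.02434.

Marcellino, M., Stock, J., and Watson, M. (2006). A comparison of direct and iterated multistep AR methods for forecasting macroeconomic time series. *Journal of Econometrics*, 135.

Prinz, J.-H., et al. (2011). Markov models of molecular kinetics: Generation and validation. *Journal of Chemical Physics*, 134.

Simon, I. (1990). Factorization forests of finite height. *Theoretical Computer Science*, 72.

## Appendix: Proofs

When states carry labels, $\operatorname{osc}(f)$ denotes the largest difference between values of $f$ at two states with the same label.

### Proof of Lemma 1

(a) Let $K,K'$ be the forward kernels of $A_i,B_i$, defined arbitrarily on null states. Appending step $i$ increases the distance between the path laws by at most
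$$\sum_zA_i^-(z)\|K(z,\cdot)-K'(z,\cdot)\|\le\|A_i-B_i\|+\|A_i^--B_i^-\|\le2\|A_i-B_i\|.$$

(b) Use induction on $k$. Applying a fixed kernel does not increase $\ell_1$ distance. ∎

### Proof of Proposition 3

Take states $\mathbb Z_3$, the shift $Sf(x)=f(x+1)$, and $h=1/n$. Let
$$K=(1-h+h^2/4)I+hS-(h^2/4)S^2.$$
For $k=2,3$, as $h\to0$,
$$K^k=(1+o(1))I+(k+o(1))hS+\Big(\tbinom k2-\tfrac k4+o(1)\Big)h^2S^2.$$
So for small $h$, the matrices $K^2$ and $K^3$ are doubly stochastic, and hence so is $K^k$ for every $k\ge2$. Set $J_{st}=K^{t-s}/3$ for $t-s\ge2$, and $J_{t-1,t}=((1-h)I+hS)/3$. The latter is within $h^2/2$ of $K/3$, so $\operatorname{def}(J)\le2h^2$.

Let $M$ be any chain, and put $\eta=\operatorname{err}(M,J)+h^2$. We may assume $\eta\le h$. With $\omega=e^{2\pi i/3}$, the function $\omega^x$ is an eigenfunction of $K$ with eigenvalue
$$\lambda=1+h(\omega-1)-(h^2/4)(\omega^2-1).$$
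Since $|\lambda|^n$ is bounded below,
$$F_t(x):=\mathbf E_M[\omega^{X_n}\mid X_t=x]=\lambda^{n-t}\omega^x(1+e_t(x)),\qquad|e_t(x)|=O(\eta).$$
The three values of $F_{t+1}$ form a counterclockwise triangle. By the Markov property, this triangle contains $F_t(0)$. Thus
$$\operatorname{Im}\Big[(F_t(0)-F_{t+1}(0))\,\overline{(F_{t+1}(1)-F_{t+1}(0))}\Big]\ge0.$$
After division by $\lambda^{n-t-1}$, the two differences are $\lambda-1+e_t(0)-e_{t+1}(0)+O(h\eta)$ and $\omega-1+O(\eta)$. Using $\operatorname{Im}[(\omega^2-1)(\bar\omega-1)]=3\sqrt3/2$, we obtain
$$\tfrac{3\sqrt3}{8}h^2\le\operatorname{Im}\big[(e_t(0)-e_{t+1}(0))(\bar\omega-1)\big]+O(h\eta).$$
Summing over $t=0,\dots,n-1$ gives $h=O(\eta)$. ∎

### Proof of Lemma 4

Write
$$\Psi_{A^-}(g)=\sum_{y,y'}\sum_{x,x'}A(x,y)A(x',y')|g(x)-g(x')|.$$
By the triangle inequality, the terms with $y\ne y'$ sum to at least $\Psi_{A^+}(A^*g)$. The remaining terms give (1).

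A second triangle inequality, over $x'$, gives
$$L_A(g)\ge\sum_{x,y}A^+(y)A(x,y)|g(x)-A^*g(y)|.$$
Each edge of a simple path from $x$ to $x'$ has coefficient at least $\kappa\tau$ in this sum, which proves (2). ∎

### Proof of Lemma 5

Let $g_0=g$, $g_i=A_i^*g_{i-1}$, $f_k=f$ and $f_{i-1}=B_if_i$. Replacing one factor at a time shows that the two compositions, evaluated at $[g,f]$, differ by
$$\sum_i\big(A_i[g_{i-1},f_i]-B_i[g_{i-1},f_i]\big).$$
In absolute value this is at most $\gamma\sum_iL_{A_i}(g_{i-1})+\gamma\sum_iR_{B_i}(f_i)$. Each of these sums telescopes to at most $1/2$. Taking $g$ to be the indicator of one state shows that each row of the difference has norm at most $2\gamma$. ∎

### Proof of Lemma 6

Set $\tau=40\varepsilon/\kappa^2$ and $\beta=\tau/\kappa^2$, so that $\kappa\zeta=2\beta/\kappa$. Given labelings $u_s,u_t$, their *leak* is the $J_{st}$-probability that $u_s(X)\ne u_t(Y)$. An *$r$-labeling* of $[a,b]$ is a pair of surjections $u_a:S_a\to[r]$ and $u_b:S_b\to[r]$ with leak at most $2(r-1)\beta$. Necessarily $r\le1/\kappa$. The root has a 1-labeling.

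We show how to reduce an $r$-labeled interval $[a,b]$ to unit intervals and $(r+1)$-labeled intervals.

**Step 1: extending the labels.** Let $\eta=2(r-1)\beta+2\varepsilon\le\kappa\zeta$. Fix $t\in[a,b]$ and $z\in S_t$. Let $U$ be the law of the time-$a$ label given $z$ under $J_{at}$, and let $V$ be the law of the time-$b$ label given $z$ under $J_{tb}$.

Under $J_{at}\circ J_{tb}$ the end labels differ with probability at most $\eta$. Since $\mu_t(z)\ge\kappa$, this gives $\sum_cU(c)V(c)\ge1-\zeta$. Hence $U$ and $V$ each put mass at least $1-\zeta$ on one label. It is the same label, since otherwise the sum would be at most $2\zeta$. Call it $u_t(z)$.

For $a\le s<t\le b$, consider the chain defined by $J_{as},J_{st},J_{tb}$. Its end labels differ with probability at most $\eta$, by Lemma 1(b). Given middle states with different labels, they differ with probability at least $(1-\zeta)^2$. Therefore
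$$\operatorname{leak}(u_s,u_t)\le\eta(1-\zeta)^{-2}\le\eta+3\kappa\zeta^2\le(2r-1)\beta\le\kappa\zeta,\tag{4}$$
where we used $3\kappa\zeta^2\le\varepsilon$. In particular, each $u_t$ is surjective. From any state the label changes with probability at most $\zeta$, so for $[0,1]$-valued $f$,
$$\operatorname{osc}(J_{st}f)\le\operatorname{osc}(f)+2\zeta.\tag{5}$$

**Step 2: forming blocks.** For $[s,t]\subseteq[a,b]$, join $x\in S_s$ to $y\in S_t$ if their labels agree and $J_{st}(x,y)\ge\tau$. Every state has an entry of size at least $\kappa^2$, and by (4) this entry is an edge. Call $[s,t]$ *mixing* if the graph has exactly $r$ components.

If $[s,t]$ is not mixing, some label contains two components. Give one of them a new label. The leak increases by at most $\tau/\kappa^2=\beta$, so $[s,t]$ has an $(r+1)$-labeling.

Starting from $a$, repeatedly cut off the shortest mixing interval, and call it a *block*. This may leave a non-mixing tail. Each block consists of a possibly empty non-mixing interval followed by a unit interval.

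**Step 3: many blocks forget everything but the label.** Let $N=\lceil\kappa/(10\varepsilon)\rceil$, so that $4/(\kappa\tau)\le N\le\kappa/(8\varepsilon)$. Take consecutive blocks with endpoints $s_0<\dots<s_N$ and a $[0,1]$-valued $f$. Put $f_N=f$ and $f_{i-1}=J_{s_{i-1}s_i}f_i$.

The $N$ losses $R_{J_{s_{i-1}s_i}}(f_i)$ sum to at most $1/2$. By (2), some $i$ has $\operatorname{osc}(f_i)\le1/(2N\kappa\tau)\le1/8$. By Lemma 1(b), the functions $J_{s_0s_N}f$ and $J_{s_0s_i}f_i$ differ pointwise by at most $N\varepsilon/\kappa\le1/8$. With (5), this gives
$$\operatorname{osc}(J_{s_0s_N}f)\le\tfrac18+2\zeta+\tfrac14\le\tfrac12.$$
Now write $f=f^\circ+\operatorname{osc}(f)f'$, where $f^\circ$ is constant on each label and both $f^\circ$ and $f'$ are $[0,1]$-valued. Apply (5) to $f^\circ$ and the last display to $f'$:
$$\operatorname{osc}(J_{s_0s_N}f)\le\tfrac12\operatorname{osc}(f)+2\zeta.$$

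Let $N_*=N\lceil\Lambda\rceil$, and suppose $[s,t]\subseteq[a,b]$ begins with $N_*$ blocks. Group them $N$ at a time, with boundaries $s=v_0<\dots<v_{\lceil\Lambda\rceil}$. Put $h_j=J_{v_jt}f$. Then $h_{j-1}$ is pointwise within $\varepsilon/\kappa$ of $J_{v_{j-1}v_j}h_j$, so $\operatorname{osc}(h_{j-1})\le\operatorname{osc}(h_j)/2+3\zeta$. Iterating,
$$\operatorname{osc}(J_{st}f)\le\varepsilon+6\zeta\le7\zeta.$$

It follows that conditional rows of $J_{st}$ with the same label are within $14\zeta$ in $\ell_1$. Let $\pi_t$ be the law of the label under $\mu_t$. We change $J_{st}$ in three stages.

- Averaging the rows within each label costs at most $14\zeta$. The result is $\sum_c\mu_s(x\mid c)\,J_{st}\{u_s(X)=c,\,Y=y\}$.
- Replacing the last factor by $\pi_t(c)\mu_t(y\mid c)$ costs twice the leak, which is at most $2\zeta$.
- Replacing $\pi_t$ by $\pi_b$ costs at most $2\zeta$.

Thus
$$\Big\|J_{st}-\sum_c\pi_b(c)\,\mu_s(\cdot\mid c)\otimes\mu_t(\cdot\mid c)\Big\|\le18\zeta.\tag{6}$$

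**Step 4: building the tree.** If $[a,b]$ has at least $2N_*$ blocks, split it into pieces of $N_*$ blocks, with the last piece absorbing the remaining blocks and the tail. By (6), the endpoints of the pieces are rigid. Otherwise treat $[a,b]$ as a single piece.

By Step 2, each piece consists of at most $4N_*\le\varepsilon^{-2}$ unit or $(r+1)$-labeled intervals. Arrange these in a balanced binary tree and recurse on the non-unit ones. One round adds depth at most $2\Lambda+2\le3\Lambda$, and there are at most $1/\kappa$ rounds. ∎

### Proof of Lemma 7

**Case 1: $k=2$.** Write $A=J_{t_0t_1}$, $B=J_{t_1t_2}$, and
$$\nu_0(x,z,y)=A(x,z)B(z,y)/\mu_{t_1}(z).$$
Call an entry of $A$ or $B$ *heavy* if it is at least $\theta$, and *light* otherwise. Obtain $\nu$ from $\nu_0$ by deleting the triples that use two light entries. This removes mass at most $\kappa^{-3}\cdot\theta^2/\kappa=\varepsilon/\kappa^4$. Let $\bar\nu$ be the $(x,y)$-marginal of $\nu$.

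For each $x$, choose $z_x$ maximizing $A(x,\cdot)$. This entry is at least $\kappa^2$, so it is heavy. Define
$$p(x,z,y)=\min\Big\{1,\frac{T(x,y)}{\bar\nu(x,y)}\Big\}\,\nu(x,z,y)+\big(T(x,y)-\bar\nu(x,y)\big)_+\mathbf 1\{z=z_x\},$$
where the first term is zero if $\bar\nu(x,y)=0$. Then $p$ has $(x,y)$-marginal $T$, and it vanishes on triples with two light entries. Moreover,
$$\|p-\nu_0\|\le\|T-\bar\nu\|+\|\nu-\nu_0\|\le e+3\varepsilon/\kappa^4\le e+36\zeta\le E.$$
Let $T_1$, $T_2$ and $m$ be the $(x,z)$-, $(z,y)$- and $z$-marginals of $p$. This proves (ii).

For (i), let $\Delta(x,z,y)=p(x,z,y)-T_1(x,z)T_2(z,y)/m(z)$. By Lemma 1(a), $\|\Delta\|\le4E$. For each $z$, choose $x_z$ and $y_z$ maximizing $A(\cdot,z)$ and $B(z,\cdot)$. Each maximum is at least $\kappa\mu_{t_1}(z)\ge\kappa^2$. For fixed $z$ the row and column sums of $\Delta$ vanish, so
$$T[g,f]-(T_1\circ T_2)[g,f]=\sum_{x,z,y}\Delta(x,z,y)\,(g(x)-g(x_z))\,(f(y)-f(y_z)).$$
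Put $R=R_{T_1\circ T_2}(f)$, which is at least $R_{T_2}(f)$. Since $T_2(z,y_z)\ge\kappa^2/2$, inequality (1) gives
$$\sum_{z,y}T_2(z,y)|f(y)-f(y_z)|\le2R/\kappa^2.\tag{7}$$
We bound three kinds of terms.

- *$A(x,z)$ is heavy.* Then $T(x,y_z)\ge\nu_0(x,z,y_z)-E\ge\theta\kappa/2$, and similarly $T(x_z,y_z)\ge\kappa^3/2$. By (1), $|g(x)-g(x_z)|\le4L_T(g)/(\theta\kappa^4)$. These terms contribute at most $16E\,L_T(g)/(\theta\kappa^4)$.
- *$A(x,z)$ is light and $B(z,y)$ is heavy.* Then $T_2(z,y)\ge\theta/2$, so (7) gives $|f(y)-f(y_z)|\le4R/(\theta\kappa^2)$. These terms contribute at most $16ER/(\theta\kappa^2)$.
- *Both are light.* Then $|\Delta|=T_1(x,z)T_2(z,y)/m(z)$. We have $m(z)\ge\kappa/2$, and the sum of $T_1(x,z)$ over $x$ with $A(x,z)$ light is at most $\theta/\kappa+E\le2\theta/\kappa$. By (7), these terms contribute at most $8\theta R/\kappa^4$.

Since $E\ge\theta^2$, the total is at most $\gamma(L_T(g)+R)$.

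**Case 2: rigid times.** Draw $(Y_0,Y_k)$ from $T$, and let $c=u_k(Y_k)$. For $0<i<k$, draw $Y_i$ independently from $\mu_{t_i}(\cdot\mid c)$. Let $T_i$ be the law of $(Y_{i-1},Y_i)$.

If $Q_{0k}$ were used in place of $T$, each pair $(Y_i,Y_j)$ would have law $Q_{ij}$. Since $\|T-Q_{0k}\|\le e+18\zeta$, its actual law is within $e+36\zeta$ of $J_{t_it_j}$.

Each $Y_i$ with $i\ge1$ determines $c$. Given $c$, the variables $Y_0,\dots,Y_{k-1}$ are independent, and so are $Y_1,\dots,Y_k$. Both sequences are therefore Markov, which proves (ii).

Let $T'=T_1\circ\dots\circ T_k$. By (ii) and Lemma 1, $\|T-T'\|\le E+3E+\varepsilon\le5E$. If $f$ is constant on each label, then $T[g,f]=T'[g,f]$. In general, therefore,
$$|T[g,f]-T'[g,f]|\le5E\operatorname{osc}(f).$$
If $x$ and $y$ both have label $c$, then $T_k(x,y)=\mu_{t_{k-1}}(x\mid c)\,T^+(y)\ge\kappa^2/2$. By (1), $\operatorname{osc}(f)\le4R_{T_k}(f)/\kappa^4\le4R_{T'}(f)/\kappa^4$. Since $20E/\kappa^4\le\gamma$, this proves (i). ∎

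### Proof of Theorem 8

If (3) fails, the claimed bound exceeds 2 for a suitable $C$. So assume (3). By induction, the coupling at a node of depth $d$ is within $36\zeta d$ of the corresponding forecast. Lemma 7 therefore applies at every internal node. It preserves endpoint marginals, so adjacent nodes carry composable couplings.

Single-time laws have error at most $E$. Fix $s<t$, and partition $[s,t]$ into the maximal tree nodes contained in it. Let $W$ be the composition of their couplings.

If this partition is just the root, then $W=J_{st}$. Otherwise, group its nodes by parent. Each parent contains $s$ or $t$ in its interior, so there are at most $2D$ groups. Each group is a consecutive proper subset of its parent's children. Lemma 7(ii) and Lemma 1 give
$$\|W-J_{st}\|\le4DE+2D\varepsilon\le6DE.$$

Now replace every non-leaf in the partition by its children. By Lemma 7(i) and Lemma 5, the composition changes by at most $2\gamma/\kappa$. After at most $D$ such rounds it equals $M_{st}$. Hence
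$$\operatorname{err}(M,J)\le6DE+2D\gamma/\kappa\le C\kappa^{-13}\theta\Lambda^2.$$

The tree has fewer than $2n$ nodes and is built in at most $q$ passes over the times. Each step of a pass, and each split, takes $\operatorname{poly}(q)$ operations. ∎

### Proof of Lemma 9

For $i=1,\dots,q+1$, consider the bipartite graph of entries $T(x,y)\ge\rho^i$ on the supports of $T^-$ and $T^+$. It has no isolated vertices, so it has between 1 and $q$ components. For some $i\le q$, the graphs for $i$ and $i+1$ therefore have the same components.

Put $\tau=\rho^i$, and label the left and right states by their components, through maps $u$ and $v$. Let $\sigma=2\rho\tau/\kappa^2\le\rho/5$, and let $Z$ have law $M$. Call a path *bad* unless $u(Z_a)$ and $v(Z_b)$ are defined and equal. Its probability of being bad is at most $\rho\tau/\kappa^2+\rho^{q+1}\le\sigma$.

**Removing all label changes.** Set $w_a=u$. For $t>a$, set $w_t(z)=c$ if $\Pr[v(Z_b)=c\mid Z_t=z]>1/2$, and leave $w_t(z)$ undefined if there is no such $c$. Let $G$ be the event that all $w_t(Z_t)$ are defined and equal.

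At the first time $G$ is violated, the path has conditional probability at least $1/2$ of being bad. Thus $\Pr[G^c]\le2\sigma$. The indicator of $G$ is a product of functions of consecutive states, so $Z$ conditioned on $G$ is Markov. Its path law is within $4\sigma$ of $M$.

Its initial law is within $5\sigma<\kappa$ of $T^-$ and has the same support. Replace this initial law by $T^-$. We obtain a label-preserving chain $M''$ within $9\sigma$ of $M$, with $\|M''_{ab}-T\|\le10\sigma$.

**Inserting the required label changes.** For each label $c$, compare the two measures
$$M''_{ab}\{u(X)=c,\ Y=\cdot\}\qquad\text{and}\qquad T\{u(X)=c,\ Y=\cdot\}.$$
They have equal mass. Measures of the first kind have disjoint supports for different $c$. So a single kernel on $[q]$ carries each first measure to the corresponding second one by a maximal coupling. It moves total mass at most $5\sigma$.

Apply this kernel to the final state to obtain $M'$. Its path law is within $19\sigma\le4\rho$ of $M$. The couplings $M'_{ab}$ and $T$ have the same marginals and differ by at most $20\sigma$. They agree at $[g,f]$ whenever $g$ is constant on each label. By (2),
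$$|T[g,f]-M'_{ab}[g,f]|\le20\sigma\operatorname{osc}(g)\le\frac{20\sigma}{\kappa\tau}L_T(g)=\frac{40\rho}{\kappa^3}L_T(g).$$
The labels and the conditioned chain are computed by backward recursions. ∎

### Proof of Theorem 10

Let $p=15q+64$, $\kappa_1=\varepsilon^{c_q}$ and $\kappa_{j+1}=\kappa_j^{\,p}$, so that $\kappa_{q+1}=\varepsilon$. We may assume $\kappa_1\le1/(C_0q)$ for a large absolute constant $C_0$, since otherwise the claim is trivial.

The *type* of a time $t$ is the least $j\le q$ such that no probability $\mu_t(x)$ lies in $[\kappa_{j+1},\kappa_j)$. It exists because the largest probability exceeds $\kappa_1$, and the other $q-1$ cannot meet all $q$ ranges.

We prove the following by downward induction on $j$.

*On any interval whose times all have type at least $j$, one can compute a chain with error at most $\kappa_j$.*

The case $j=q+1$ is vacuous, and $j=1$ gives the theorem. Fix such an interval and write $\kappa=\kappa_j$. Let $t_1<\dots<t_k$ be its times of type $j$. If there are none, apply the induction hypothesis directly.

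**The times of type $j$.** At each $t_i$, map every state of probability below $\kappa^p$ to the most likely state. The resulting table on $t_1,\dots,t_k$ is $\kappa$-balanced and within $4q\kappa^p$ of $J$. Its defect is at most $\varepsilon+16q\kappa^p\le\kappa^{p-1}$.

Apply Theorem 8, using $\sqrt x\log^2(1/x)\le Cx^{1/3}$. We obtain a chain $H$ on these times whose error against $J$ is at most
$$C\kappa^{-13+(p-1)/3}+4q\kappa^p\le\kappa^{5q+7}.$$
Its couplings $T_i=H_{t_it_{i+1}}$ are $\kappa/2$-balanced.

**The gaps.** By induction, the times strictly between $t_i$ and $t_{i+1}$ carry a chain with error at most $\kappa^p$. Extend it to $t_i$ by the reverse kernel of $J_{t_i,t_i+1}$, and to $t_{i+1}$ by the forward kernel of $J_{t_{i+1}-1,t_{i+1}}$. By Lemma 1(b), the extended chain has error at most $\kappa^p+2\varepsilon\le3\kappa^p$. If the gap is empty, use $J_{t_it_{i+1}}$.

Set $\rho=\kappa^5$. The endpoint coupling of the extended chain is within $\kappa^{5q+7}+3\kappa^p\le\rho^{q+1}$ of $T_i$. Lemma 9, applied with $\kappa/2$, gives a chain on $[t_i,t_{i+1}]$ with error at most $5\rho$. Its endpoint coupling $T_i'$ satisfies $T_i\rightsquigarrow_{320\kappa^2}T_i'$.

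For the stretch before $t_1$, likewise extend the inductive chain to $t_1$. Then replace its marginal at $t_1$ by that of $H$, keeping the conditional law of the earlier states. Its error is at most $6\kappa^p+\kappa^{5q+7}\le5\rho$. Treat the stretch after $t_k$ symmetrically.

**Concatenation.** The pieces have matching marginals, so they define one chain $M$. By Lemma 5, for $i<i'$,
$$\|M_{t_it_{i'}}-J_{t_it_{i'}}\|\le640q\kappa^2+\kappa^{5q+7}\le641q\kappa^2.$$
Any $[s,t]$ either lies within one piece, or splits into at most three parts at the first and last $t_i$ that it contains. By Lemma 1,
$$\|M_{st}-J_{st}\|\le2(641q\kappa^2+10\rho)+2\varepsilon\le\kappa.$$
This completes the induction. There are at most $q$ levels, and each processes disjoint intervals, so the construction takes $\operatorname{poly}(n,q)$ operations. ∎
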